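\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newtheorem{dff}{Definition}

\newcommand\BT{\{0,1\}}
\newcommand\N{\mathbb{N}}\newcommand\Z{\mathbb{Z}}\newcommand\F{\mathbb{F}}
\newcommand\Cx{\mathbf{C}}\newcommand\K{\mathbf{K}}\newcommand\E{\mathbf{E}}
\newcommand\dd{\mathbf{d}}\newcommand\db{\overline{\mathbf{d}}}
\newcommand\negl{\mathrm{negl}}\newcommand\Rng{\mathrm{Range}}
\newcommand\Gen{\mathrm{Gen}}\newcommand\Enc{\mathrm{Enc}}\newcommand\Dec{\mathrm{Dec}}
\newcommand\Bin{\mathrm{Bin}}
\newcommand\Avoid{\textup{\textsc{Avoid}}}

\title{The Outlier Theorem in Polynomial Time,\\ from Standard Cryptographic Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
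\maketitle

\begin{abstract}
Epstein's outlier theorem says that a computable sampling method cannot keep atypical strings out of a large sample. We prove a polynomial time version, assuming that quadratic residuosity is hard. For each polynomial bound on the sample size, there is a randomly generated public decompressor of polynomial size with the following property. Every efficient method that outputs $2^n$ distinct $m$-bit strings outputs, with high probability, one that is compressed by $n-O(1)$ bits. The method may read the decompressor and may run for much longer than it does. With a logarithmic loss, the theorem also follows from the decisional Diffie--Hellman or learning with errors assumption, and extends to polynomial time computable measures of high min-entropy. The proof shows unconditionally that each of these three problems reduces to range avoidance. If quadratic residuosity is hard, then no efficient algorithm solves range avoidance, with one bit of stretch, noticeably better than a random guess.
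\end{abstract}

\section{Introduction}
The time bounded deficiency of randomness of $x\in\BT^m$, given a string $z$, is $\db^t(x|z)=m-\Cx^t(x|z)$. Here $\Cx^t(x|z)$ is the length of a shortest program that, with access to $z$, prints $x$ within $t(m)$ steps. Less than a $2^{-j}$ fraction of strings have deficiency above $j$, so a string of large deficiency is an outlier. An \emph{efficient sampling method} is a family of randomized circuits of size polynomial in $m$ that outputs a set of distinct strings. We write QR for the quadratic residuosity assumption and $\negl(m)$ for a term of size $m^{-\omega(1)}$.

\medskip\noindent\textbf{Theorem A.} \textit{Assume QR. There is a constant $c$ such that for every $a\in\N$ there are a polynomial $t$ and a polynomial time samplable string $z=z_m$ with the following property. If $0\le k\le n\le a\log m$ and an efficient sampling method $A$ maps $z$ to a set of $2^n$ strings of length $m$, then
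$$\Pr\left(\max_{x\in A(z)}\db^t(x|z)>n-k-c\right)\ \ge\ 1-e^{-2^k}-\negl(m).$$}

The probability is over $z$ and the coins of $A$. The deficiency is optimal up to an additive constant, since a uniformly random sample exceeds $n+j$ with probability at most $2^{-j}$.

Without time bounds this is the outlier theorem of \cite{Eps21}, in the double exponential form of \cite{Eps22}. The proof in \cite{Eps22} searches for a sparse set that meets most of the samples of $A$. The resulting description of an outlier contains the code of $A$, and decoding it involves running $A$. In Theorem A, the time $t$ and the string $z$ are chosen first. The sampling method sees $z$ and can use any polynomial amount of time, so it cannot be simulated by the decoder.

Some hardness assumption is needed, because if $\mathrm{P}=\mathrm{NP}$ then $A$ can compute $\db^t$ and discard the outliers. A random $z$ is needed as well, because for a fixed $z$ a circuit can store a list of incompressible strings. Our $z$ is generated with private coins, and $t$ depends on the bound $m^a$ on the sample size.

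\subsection{Dynamical Systems}
It is also shown in \cite{Eps22} that computable nonatomic measures give positive mass to outliers of every size, so that ergodic systems keep visiting them. The polynomial time counterpart is as follows.

\medskip\noindent\textbf{Theorem B.} \textit{Assume QR, and take $c,a,t,z$ as in Theorem A and $n\le a\log m$. An $m$-bit string $x$ generated efficiently from $z$ has $\db^t(x|z)>n-c$ with probability at least $2^{-n}$, for large $m$. In a trajectory of $m$-bit states generated efficiently from $z$, with probability $1-\negl(m)$, every window of $m2^n$ consecutive distinct states contains at least $m$ such outliers.}

\subsection{Computable Measures}
For a measure $P$, let $\dd^t(x|P,z)=-\log P(x)-\K^t(x|z)$, where $\K^t$ is the prefix free version of $\Cx^t$. We write DDH and LWE for the decisional Diffie--Hellman and learning with errors assumptions, which are stated with QR in Section \ref{sec:conv}.

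\medskip\noindent\textbf{Theorem C.} \textit{Assume one of QR, DDH, LWE. Let $P_1,P_2,\dots$ be a polynomial time computable sequence of measures with $P_m(x)\le2^{-m}$ for all $x$. There is a constant $c$ such that for every $a\in\N$ there are a polynomial $t$ and a polynomial time samplable $z$ with the following property. If $n\le a\log m$ and an efficient sampling method $A$ maps $z$ to a set of $2^n$ strings, then with probability $1-\negl(m)$,
$$\max_{x\in A(z)}\dd^t(x|P_m,z)>n-c\log m.$$}

The constant $c$ does not depend on $a$. If LWE is hard for quantum circuits, then $A$ may be quantum.

\subsection{Range Avoidance}
A sample without outliers lies outside the range of a decompressor. In the range avoidance problem \Avoid\ \cite{KKMP21,Kor21}, the input is a circuit $G:\BT^{m-1}\to\BT^m$ and the task is to find a string outside its range. A random guess is correct with probability at least $1/2$.

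\medskip\noindent\textbf{Theorem D.} \textit{Unconditionally, each of QR, DDH and LWE is broken, with inverse polynomial advantage, by a probabilistic polynomial time algorithm that makes one query to an arbitrary solver of \Avoid. Assuming QR, for every constant $c$, no efficient randomized algorithm solves \Avoid\ with probability $1/2+m^{-c}$.}\medskip

Earlier hardness results for \Avoid\ assume subexponential obfuscation together with $\mathrm{NP}\ne\mathrm{coNP}$ \cite{ILW23}, or cryptography secure against nondeterministic adversaries \cite{CL24,Ila25,RWZ26,LRZ26}. They concern deterministic or nondeterministic solvers, and they cover much longer outputs than ours do. To our knowledge, Theorem D is the first to need no nondeterministic hardness. Chung et al.\ \cite{CGL24} asked whether an efficient algorithm can succeed with probability significantly above $1/2$, and showed that it can on samplable inputs if one-way functions do not exist. Under QR the answer is no.

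Theorem D also bears on the power of an \Avoid\ oracle. Ghentiyala, Li and Stephens-Davidowitz proved that $\mathrm{BPP}^{\Avoid}\subseteq\mathrm{AM}\cap\mathrm{coAM}$ \cite{GLS26}. Li and Yang proved that deterministic reductions with logarithmically many queries decide only languages in BPP (see \cite{HV26}). We show that a randomized reduction can make use of a single query.

\subsection{Other Results}
The worst case Diffie--Hellman decision problem modulo safe primes is in $\mathrm{BPP}^{\Avoid}$. Assuming QR, \Avoid\ does not reduce in randomized polynomial time to its version for length doubling circuits. Under the same assumption, the two corresponding pigeonhole principles are not equivalent over Cook's theory PV.

The proofs share one idea. Consider a circuit that outputs three ciphertexts under independent keys. Suppose its range consists of exactly those triples in which a certain hidden pair encrypts equal bits. To leave the range one must make this pair unequal. But among any three bits two are equal, and an efficient algorithm cannot tell which pair matters.

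\section{Conventions}\label{sec:conv}
Logarithms are binary. For a statement $W$, $[W]$ is its truth value in $\BT$. A binomial random variable is denoted $\Bin(N,\pi)$. The universal machines defining $\Cx^t$ and $\K^t$ simulate other machines with polynomial slowdown. A sequence of probability measures $P_m$, each on strings of one length polynomial in $m$, is \emph{polynomial time computable} if the sum $\sum_{x'\le x}P_m(x')$ is a binary fraction that can be computed exactly in time polynomial in $m$.

An \emph{efficient algorithm} is a family of randomized circuits of polynomial size. Two families of distributions are \emph{indistinguishable} if every efficient algorithm accepts them with probabilities that differ negligibly. This difference is the \emph{advantage}. By taking the best circuit at each length, one negligible function bounds the advantage of all circuits within a given polynomial size. Thus our negligible terms depend only on size bounds, and polynomially many of them can be added. Random choices are implemented by coin flips with exponentially small error, which for a choice from an interval is a relative error. Our estimates absorb these errors. The length $m$ and the security parameter $\lambda$ are taken to be sufficiently large.

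Each assumption says that two distributions are indistinguishable.
\begin{description}
\item[QR \cite{GM84}.] Let $M=pq$ for random $\lambda$-bit primes $p\equiv3$ and $q\equiv7\pmod 8$, and let $s$ be a random unit modulo $M$. The distributions are $(M,s^2)$ and $(M,-s^2)$. This follows from the usual assumption for Blum integers, since our moduli are the Blum integers congruent to $5$ modulo $8$.
\item[DDH.] An efficient generator supplies a $\lambda$-bit prime $p=2q+1$, with $q$ prime, and a generator $g$ of the squares modulo $p$. Given these, the distributions are $(g^s,g^r,g^{sr})$ and $(g^s,g^r,g^u)$ for uniform $s,r,u\in\Z_q$.
\item[LWE \cite{Reg09}.] Let $q$ be the least power of two with $q\ge\lambda^6$, and let $s\in\Z_q^\lambda$ be uniform. The first distribution consists of polynomially many pairs $(u,\langle u,s\rangle+e)$, where $u\in\Z_q^\lambda$ is uniform and $e$ is a discrete Gaussian of parameter $2\sqrt\lambda$, truncated to $[-\lambda,\lambda]$. The second consists of uniform pairs.
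\end{description}

\section{Selectors}\label{sec:sel}
A selector encrypts one hidden coordinate of a vector. The feature we need is that every string is a ciphertext, and that every ciphertext of the right bit is produced with nearly its fair share of probability.

\begin{dff}[Selector]
A selector consists of three polynomial time algorithms. For $\sigma\in\{1,\dots,\lambda\}$, the randomized algorithm $\Gen(1^\lambda,\sigma)$ outputs a public key and a secret key. The public key specifies a map $\Enc:\BT^\lambda\times\BT^w\to\BT^\ell$, and the secret key specifies a map $\Dec:\BT^\ell\to\BT$. The lengths $w,\ell$ depend only on $\lambda$. We require the following.
\begin{enumerate}
\item (Hiding) The public keys for any two indices $\sigma,\sigma'$ are indistinguishable.
\item (Density) Except with negligible probability over the keys, for all $x$ and all $y$ with $\Dec(y)=x_\sigma$,
$$\Pr_\omega(\Enc(x,\omega)=y)\ge(1-\lambda^{-2})2^{1-\ell}.$$
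\end{enumerate}
The selector is \emph{exact} if $w=\ell-1$ and, for all keys and all $x$, the map $\Enc(x,\cdot)$ is a bijection onto $\Dec^{-1}(x_\sigma)$ that can be inverted in polynomial time with the secret key.
\end{dff}

The three constructions below adapt known protocols. The first uses Goldwasser--Micali encryption as in the retrieval scheme of \cite{KO97}, with the multiplier $2$ of Williams \cite{Wil80}. The second is the oblivious transfer of \cite{AIR01,NP01}. The third is Regev's encryption \cite{Reg09} with added noise.

\begin{prp}\label{prp:qr}
QR implies that an exact selector exists. Moreover, the index $\sigma$ can be replaced by an arbitrary hidden vector $\alpha\in\F_2^\lambda$, with $\langle\alpha,x\rangle$ in place of $x_\sigma$.
\end{prp}
\begin{proof}
We treat a general $\alpha$; a selector is the case of a standard basis vector. Let $M=pq$ be as in QR. Then $-1$ is a nonresidue modulo both primes, and $2$ is a residue modulo $q$ but not modulo $p$. For $y\in Y_M=\{1,\dots,M-1\}$, define $\chi(y)\in\BT$ by letting $(-1)^{\chi(y)}$ be the Legendre symbol $(\frac yq)$ if $q\nmid y$, and $(\frac yp)$ otherwise. For $1\le r\le(M-1)/2$, put
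$$\psi(r)=\begin{cases}2r^2\bmod M&\text{if the Jacobi symbol }(\frac rM)\text{ is }-1,\\ r^2\bmod M&\text{otherwise.}\end{cases}$$
The map $\psi$ is a bijection onto $\chi^{-1}(0)$. Indeed, a unit square has four roots, one pair $\pm r$ for each Jacobi symbol. So the units $r$ are mapped bijectively onto the unit squares and their doubles, which are the units with $\chi=0$. The nonunits with $\chi=0$ are the nonzero nonunit squares, and each has just one pair of roots.

For a unit $s$, multiplication by $(-1)^bs^2$ permutes $Y_M$ and adds $b$ to $\chi$ modulo $2$. Publish $M$ and $g_h=(-1)^{\alpha_h}s_h^2$ for $h=1,\dots,\lambda$, with independent random units $s_h$. Then
$$r\mapsto\psi(r)\prod_hg_h^{x_h}\bmod M$$
is a bijection onto $\chi^{-1}(\langle\alpha,x\rangle)$. Given $p$ and $q$, one can compute $\chi$ and invert this map.

It remains to make the number of ciphertexts a power of two. Generate $\lambda$ independent keys of this kind for the same $\alpha$, with moduli $M_1,\dots,M_\lambda$. Each $M_i-1$ is $4$ modulo $8$. We claim that their greatest common divisor is $4$, except with negligible probability. Let $d$ be an odd prime. The random prime $q$ lies in any given class modulo $d$ with probability at most $2/3$. For $d\le\lambda^2$ this follows from the Siegel--Walfisz theorem. For $d>\lambda^2$, the class has at most $2^\lambda/\lambda^2+1$ members below $2^\lambda$, while there are $\Omega(2^\lambda/\lambda)$ choices of $q$. Hence $\Pr(d\mid M_i-1)\le2/3$. Since $M_1-1$ has at most $2\lambda$ prime factors, the claim fails with probability at most $2\lambda(2/3)^{\lambda-1}$.

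Let $\ell=5\lambda$. Euclid's algorithm gives integers $b_i$ with $\sum_ib_i(M_i-1)=2^\ell$. Reduce $b_2,\dots,b_\lambda$ modulo $M_1-1$ and adjust $b_1$. All the $b_i$ are then nonnegative, because $\lambda2^{4\lambda}\le2^\ell$. Identify $\BT^\ell$ with the disjoint union, over $i$, of $b_i$ copies of $Y_{M_i}$. Identify $\BT^{\ell-1}$ with the corresponding union of the sets $\{1,\dots,(M_i-1)/2\}$. Define $\Enc$ and $\Dec$ copy by copy. In the negligible event that key generation fails, publish $\alpha$, let $\Enc(x,\omega)=(\langle\alpha,x\rangle,\omega)$, and let $\Dec$ read the first bit.

Exactness holds for every key. Hiding follows from QR by changing the signs of the published elements one at a time.
\end{proof}

\begin{prp}\label{prp:ddh}
DDH implies that a selector exists.
\end{prp}
\begin{proof}
Let $H$ be the group of squares modulo $p=2q+1$. The map $v\mapsto\min(v,p-v)$ identifies $H$ with $\{1,\dots,q\}$, and is easy to invert. Call the parity of this number the label of $v$. The secret key is $\sigma$ and a uniform $s\in\Z_q$. The public key consists of $p$, $g$, $f=g^s$ and the ElGamal ciphertexts
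$$(u_h,v_h)=(g^{r_h},\,f^{r_h}g^{[h\ne\sigma]}),\qquad h=1,\dots,\lambda,$$
with uniform $r_h\in\Z_q$. By DDH these pairs can be replaced, one at a time, by uniform pairs. This gives hiding.

To encrypt $x$, choose for each $h$ uniform $\beta_h,\gamma_h\in\Z_q$ and a uniform $\mu_h\in H$ of label $x_h$, and form the pair
$$(u_h^{\beta_h}g^{\gamma_h},\ v_h^{\beta_h}f^{\gamma_h}\mu_h).$$
To decrypt, take the $\sigma$th pair $(u,v)$ and return the label of $v/u^s$. The pairs with $h\ne\sigma$ are uniform in $H^2$. The $\sigma$th pair is uniform among those that decrypt to $x_\sigma$. So each element of $H^{2\lambda}$ that decrypts to $x_\sigma$ has probability at least $2/(q^{2\lambda-1}(q+1))$.

Finally, let $\ell=2\lambda^2+\lambda$. An $\ell$-bit number represents an element of $H^{2\lambda}$ through its residue modulo $q^{2\lambda}$, and $\Enc$ outputs a uniform representative. There are at most $2^\ell q^{-2\lambda}+1$ representatives. So each string that decrypts to $x_\sigma$ has probability at least $(1-2^{-\Omega(\lambda)})2^{1-\ell}$.
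\end{proof}

\begin{prp}\label{prp:lwe}
LWE implies that a selector exists.
\end{prp}
\begin{proof}
Ciphertexts are the elements $(u,b)\in\Z_q^\lambda\times\Z_q$, so $2^\ell=q^{\lambda+1}$. The secret key is $s$. The phase of $(u,b)$ is $b-\langle u,s\rangle\in[0,q)$, and $\Dec$ returns its top bit. Let $J=4\lambda\log q$. The public key consists of LWE samples $g_1,\dots,g_J$ and $g'_1,\dots,g'_\lambda$, with $(0,q/2)$ added to $g'_\sigma$. By LWE it is indistinguishable from uniform, which gives hiding.

Let $B=(J+\lambda)\lambda$. To encrypt $x$, choose uniformly $r\in\BT^J$ and an integer $f\in[-B,q/2+B)$, and output
$$\sum_jr_jg_j+\sum_hx_hg'_h+(0,f).$$
The phase is $x_\sigma q/2+e+f$, where $|e|\le B$ and $e$ does not depend on $f$. Fix a target $(u,b)$ that decrypts to $x_\sigma$. For each $r$ that produces the first component $u$, exactly one $f$ produces $b$.

Let $u_j$ be the first component of $g_j$. For nonzero $r$, the sums $\sum_jr_ju_j$ are uniform and pairwise independent, because two distinct nonzero binary vectors have a $2\times2$ minor equal to $\pm1$. The expected number of nonzero $r$ with a given sum is $\mu=(2^J-1)q^{-\lambda}\ge q^{3\lambda}/2$. By Chebyshev's inequality, except with probability $q^\lambda\lambda^6/\mu$, every sum occurs at least $(1-\lambda^{-3})\mu$ times. In that case every target has probability at least
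$$\frac{(1-\lambda^{-3})\mu}{2^J(q/2+2B)}=(1-O(\lambda^{-3}))2^{1-\ell}.$$
This proves density.
\end{proof}

\section{Hidden Pairs}
Fix a selector, and let $L=(\lambda+1)\ell$. A \emph{block} is generated as follows. Choose a uniform two element subset $\{i,j\}$ of $\{0,\dots,\lambda\}$. Set $\sigma_i=\sigma_j=1$, and assign $2,\dots,\lambda$ to the remaining $\sigma_l$ in order. Run $\Gen(1^\lambda,\sigma_l)$ independently for $l=0,\dots,\lambda$. The block has a secret set and a public circuit,
\begin{align*}
S&=\{(y_0,\dots,y_\lambda)\in\BT^L:\Dec_i(y_i)=\Dec_j(y_j)\},\\
E(x,\omega_0,\dots,\omega_\lambda)&=(\Enc_0(x,\omega_0),\dots,\Enc_\lambda(x,\omega_\lambda)).
\end{align*}
The circuit is built from the public keys alone.

For each $y\in S$, exactly one $x$ satisfies $x_{\sigma_l}=\Dec_l(y_l)$ for all $l$. So for an exact selector, $E$ is a bijection from $\BT^{L-1}$ onto $S$, and it can be inverted with the secrets of the block. For a general selector, except with negligible probability, every $y\in S$ satisfies
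\begin{equation}\label{eq:heavy}
\Pr(E=y)\ \ge\ 2^{-\lambda}\left((1-\lambda^{-2})2^{1-\ell}\right)^{\lambda+1}\ \ge\ (1-2/\lambda)2^{1-L},
\end{equation}
where $E$ is evaluated at a uniform input. Throughout, let
$$\theta=\tfrac12(1-1/\lambda).$$

The next lemma uses the fact that the plaintexts an efficient algorithm returns under some keys cannot noticeably depend on what is hidden under other, independent keys. This no-signaling principle comes from work on succinct arguments \cite{DLN04,KRR14}.

\begin{lmm}\label{lmm:one}
Let an efficient algorithm $B$ receive the public keys of a block and output $y\in\BT^L\cup\{\perp\}$. Then $\Pr(y\in S)\ge\theta\Pr(y\ne\perp)-\negl(\lambda)$.
\end{lmm}
\begin{proof}
A \emph{reference block} is generated like a block, except that $\sigma_l=1$ for every $l$. Its set $S$ is defined by the same formula. Fix $\{i,j\}$. The two kinds of block differ only in the keys with $l\notin\{i,j\}$. The events $y\in S$ and $y\ne\perp$ are decided without the corresponding secret keys. By hiding, applied to one key at a time, both events have the same probability for the two kinds of block, up to $\negl(\lambda)$.

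In a reference block, the pair $\{i,j\}$ is independent of all the keys and of $y$. Fix the keys and $y\ne\perp$. If $b$ of the $\lambda+1$ bits $\Dec_l(y_l)$ are ones, then the fraction of unequal pairs is
$$b(\lambda+1-b)\Big/\binom{\lambda+1}2\ \le\ \frac{\lambda+1}{2\lambda}=1-\theta.$$
So $\Pr(y\in S)\ge\theta\Pr(y\ne\perp)$ for a reference block.
\end{proof}

The bound is one sided, since $B$ can aim for $S$ by evaluating $E$. For several blocks, the corresponding statement is about monotone events.

\begin{lmm}\label{lmm:many}
Let an efficient algorithm $B$ receive the public keys of $T=\lambda^{O(1)}$ independent blocks, with sets $S_1,\dots,S_T$. Suppose it outputs $y_1,\dots,y_T\in\BT^L$ and a circuit for a nondecreasing function $\Psi:\BT^T\to\BT$. Let $Z_e=[y_e\in S_e]$, and let $Z'_1,\dots,Z'_T$ be fresh independent bits of mean $\theta$. Then
$$\E\,\Psi(Z)\ge\E\,\Psi(Z')-\negl(\lambda).$$
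\end{lmm}
\begin{proof}
Let $W^e=(Z'_1,\dots,Z'_e,Z_{e+1},\dots,Z_T)$. Call $e$ pivotal if $\Psi(Z'_1,\dots,Z'_{e-1},b,Z_{e+1},\dots,Z_T)=b$ for both $b\in\BT$. If $e$ is not pivotal then, by monotonicity, this value does not depend on $b$. Thus
$$\E\,\Psi(W^{e-1})-\E\,\Psi(W^e)=\Pr(e\text{ is pivotal and }y_e\in S_e)-\theta\Pr(e\text{ is pivotal}).$$
Given the public keys of block $e$, an efficient algorithm can generate the other blocks with their secrets, run $B$, draw $Z'$, and decide whether $e$ is pivotal. Let it output $y_e$ if so, and $\perp$ otherwise. By Lemma \ref{lmm:one}, the right side is at least $-\negl(\lambda)$. Summing over $e$ proves the lemma.
\end{proof}

For selectors that are not exact, we turn probability into description length by hashing. This is a standard step in time bounded coding theorems; compare \cite{LOZ22}.

\begin{lmm}\label{lmm:cover}
Given a circuit $\Phi:\BT^w\to\BT^m$ and $0\le j\le m$, one can sample in polynomial time a circuit $G$ with $m-j+\lceil\log m\rceil+3$ inputs such that, with probability at least $1-2^{-m}$, the range of $G$ contains every $y$ with $\Pr(\Phi=y)\ge2^{j-m-1}$.
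\end{lmm}
\begin{proof}
Choose independent uniform affine maps $h_1,\dots,h_{2m}:\F_2^{m-j+2}\to\F_2^w$, and let $G(i,s)=\Phi(h_i(s))$. For a given $y$ and $i$, the number of $s$ with $\Phi(h_i(s))=y$ is a sum of pairwise independent indicators, with mean at least $2$. By Chebyshev's inequality, it is zero with probability at most $1/2$. So $y$ is missed with probability at most $2^{-2m}$, and there are at most $2^m$ choices of $y$.
\end{proof}

\section{Outlier Theorem}
One block does not suffice for large samples, because a sampling method can output many ciphertexts with the same plaintexts. We therefore arrange that distinct strings are mostly tested by distinct blocks. The assignment uses graphs of polynomials, as in the superimposed codes of \cite{KS64}.

\begin{thr}\label{thr:main}
Suppose that a selector exists, and let $a\in\N$. Put $\Delta=0$ if the selector is exact, and $\Delta=\lceil\log m\rceil+3$ otherwise. There is a function $\epsilon=\epsilon(m)\to0$ such that, for $0\le k\le a\log m$, one can sample in polynomial time a circuit $G:\BT^{m-k}\to\BT^m$ with the following property. If an efficient sampling method $A$ maps $G$ to a set of $N\le m^a$ strings of length $m$, then for all $r$,
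$$\Pr\left(|A(G)\cap\Rng(G)|\ge r\right)\ \ge\ \Pr\left(\Bin(N,\pi)\ge r\right)-\negl(m),$$
where $\pi=1-\exp(-(1-\epsilon)2^{-k-\Delta})$.
\end{thr}
When $\Delta=0$, this is essentially the bound for a truly random function $G$ that is kept secret from $A$.

\begin{proof}
Choose $\lambda=m^{\Omega(1)}$ with $L\le\sqrt m$. Let
$$\rho=\lceil(a+2)\log m\rceil,\qquad R=2^\rho,\qquad\kappa=\rho+k+\Delta=O(\log m).$$
Identify $\BT^\rho$ with the field $\F$ of size $R$. Write $y\in\BT^m$ as $y_0y'$ with $y_0\in\F$. Cut $y'$ into field elements $y_1,y_2,\dots$, padding the last one with zeros, and let
$$f_y(u)=y_0+y_1u+y_2u^2+\cdots.$$
Distinct strings give distinct polynomials of degree less than $m$. Separately, cut the first $\kappa L$ bits of $y'$ into pieces $y^{(1)},\dots,y^{(\kappa)}$ of length $L$.

A \emph{cell} is a pair $(u,v)\in\F^2$. For every cell generate $\kappa$ blocks, with sets $S_{u,v,i}$ and circuits $E_{u,v,i}$. All $R^2\kappa$ blocks are independent. The cell $(u,v)$ \emph{catches} $y$ if
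$$f_y(u)=v\quad\text{and}\quad y^{(i)}\in S_{u,v,i}\ \text{ for }i=1,\dots,\kappa.$$

We first construct a circuit whose range contains the caught strings. The circuit $\Phi$ takes a cell $(u,v)$, inputs $\xi_1,\dots,\xi_\kappa$ for its blocks, and a string $\tau$ of length $m-\rho-\kappa L$. It sets
$$y'=E_{u,v,1}(\xi_1)\cdots E_{u,v,\kappa}(\xi_\kappa)\,\tau$$
and outputs $y=y_0y'$, where $y_0$ is the unique field element for which $f_y(u)=v$. This circuit has polynomial size and is built from the public keys. If the selector is exact, then every caught string is in the range of $\Phi$, and the input length is
$$2\rho+\kappa(L-1)+(m-\rho-\kappa L)=m-k.$$
We then take $G=\Phi$. Otherwise, by Equation \ref{eq:heavy}, except with negligible probability every caught string has
$$\Pr(\Phi=y)\ge2^{-2\rho}\left((1-2/\lambda)2^{1-L}\right)^\kappa2^{-(m-\rho-\kappa L)}\ge2^{k+\Delta-m-1}.$$
We then obtain $G$ from Lemma \ref{lmm:cover} with $j=k+\Delta$. In both cases $G$ has $m-k$ inputs and, except with negligible probability, its range contains every caught string.

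We now count the caught members of $D=A(G)$. Say that $y\in D$ \emph{owns} the cell $(u,f_y(u))$ if the polynomial of no other member of $D$ takes the same value at $u$. A cell has at most one owner. Two of the polynomials agree at fewer than $m$ points, so each $y\in D$ owns at least $R-Nm\ge(1-1/m)R$ cells.

Define an algorithm $B$ for Lemma \ref{lmm:many}. It builds $G$ from the public keys and runs $A$. To block $i$ of a cell owned by $y$ it submits $y^{(i)}$, and to all other blocks it submits $0^L$. Its function $\Psi$ has one input bit per block. The value of $\Psi$ is $1$ if at least $r$ members of $D$ own a cell in which all $\kappa$ bits are $1$. This function is nondecreasing, and $\Psi(Z)=1$ implies that at least $r$ members of $D$ are caught.

Now fix $D$ and use the independent bits $Z'$. The events ``$y$ owns a cell in which all bits are $1$'' are independent for $y\in D$, since they involve disjoint sets of cells. Each has probability at least
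$$1-(1-\theta^\kappa)^{(1-1/m)R}\ \ge\ 1-\exp\left(-(1-1/m)(1-1/\lambda)^\kappa2^{-k-\Delta}\right)\ \ge\ \pi,$$
for a suitable $\epsilon=O((\log m)/\lambda)$. Hence $\E\,\Psi(Z')\ge\Pr(\Bin(N,\pi)\ge r)$, and Lemma \ref{lmm:many} completes the proof.
\end{proof}

\begin{thr}[Theorem A]\label{thr:outlier}
Assume QR. There is a constant $c$ such that for every $a$ there are a polynomial $t$ and a polynomial time samplable $z$ for which, whenever $0\le k\le n\le a\log m$ and $A(z)\subseteq\BT^m$ is an efficiently generated set of size $2^n$,
$$\Pr\left(\max_{x\in A(z)}\db^t(x|z)>n-k-c\right)\ge1-e^{-2^k}-\negl(m).$$
\end{thr}
\begin{proof}
Apply Theorem \ref{thr:main} with the exact selector of Proposition \ref{prp:qr} and with $a+1$ in place of $a$. Let $z$ list independent circuits $G_j:\BT^{m-j}\to\BT^m$, for $0\le j\le a\log m$. A fixed machine, given $z$ and a string of length $m-j$, evaluates $G_j$ on that string. So there are a polynomial $t$ and an absolute constant $c_0$ with
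\begin{equation}\label{eq:def}
\db^t(x|z)\ge j-c_0\qquad\text{for all }x\in\Rng(G_j).
\end{equation}
We may also assume that $\db^t(x|z)\ge-c_0$ for all $x$. Let $c=c_0+3$. The case $k=n$ is then trivial.

If $k<n$, apply Theorem \ref{thr:main} to $G_{n-k-1}$ with $r=1$, letting the sampling method generate the rest of $z$ itself. The sample misses the range with probability at most
$$(1-\pi)^{2^n}+\negl(m)=\exp(-(1-\epsilon)2^{k+1})+\negl(m)\le e^{-2^k}+\negl(m).$$
The theorem follows from Equation \ref{eq:def}.
\end{proof}

\subsection{Dynamical Systems}
\begin{thr}[Theorem B]
Assume QR. Take $c,a,t,z$ from Theorem \ref{thr:outlier} and let $n\le a\log m$. Call $x\in\BT^m$ an outlier if $\db^t(x|z)>n-c$.
\begin{enumerate}
\item A string generated efficiently from $z$ is an outlier with probability at least $2^{-n}$, for large $m$.
\item Let $x_1,\dots,x_T\in\BT^m$ be generated efficiently from $z$, for any polynomial $T$. With probability $1-\negl(m)$, every window of $m2^n$ consecutive distinct states contains at least $m$ outliers.
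\end{enumerate}
\end{thr}
\begin{proof}
If $n<2$, every string is an outlier. Otherwise, by Equation \ref{eq:def}, the range of $G_{n-2}$ consists of outliers. For this circuit $\pi\ge2^{1-n}$, because $1-e^{-(1-\epsilon)u}\ge u/2$ for $0\le u\le1$ and $\epsilon\le1/5$. The first claim is Theorem \ref{thr:main} with $N=r=1$, since $2^{-n}\ge m^{-a}$ exceeds the negligible term.

For the second claim, fix a position and let $N=m2^n\le m^{a+1}$. Consider the sampling method that outputs the window at this position if its states are distinct, and a fixed set of $N$ strings otherwise. The mean of $\Bin(N,\pi)$ is at least $2m$, so the Chernoff bound gives $\Pr(\Bin(N,\pi)<m)\le e^{-m/4}$. Apply Theorem \ref{thr:main} with $r=m$ and sum over the positions.
\end{proof}

\subsection{Computable Measures}
\begin{thr}[Theorem C]\label{thr:meas}
Assume one of QR, DDH, LWE. Let $P_m$ be polynomial time computable, with $P_m(x)\le2^{-m}$ for all $x$. There is a constant $c$ such that for every $a$ there are a polynomial $t$ and a polynomial time samplable $z$ for which every efficiently generated set $A(z)$ of size $2^n\le m^a$ satisfies
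$$\Pr\left(\max_{x\in A(z)}\dd^t(x|P_m,z)>n-c\log m\right)\ge1-\negl(m).$$
\end{thr}
\begin{proof}
The positive values of $P_m$ are at least $2^{-B}$, for some polynomial $B=B(m)\ge m$. Strings of measure zero have infinite deficiency, so we need only consider samples without them. The distribution function of $P_m$ assigns disjoint intervals of length $P_m(x)$ to the strings $x$. Let $\ell(x)=\lceil-\log P_m(x)\rceil+1$. The \emph{code} of $x$ is the $\ell(x)$-bit name of the first dyadic interval of length $2^{-\ell(x)}$ inside the interval of $x$. Distinct strings have distinct codes, and $m<\ell(x)\le B+1$. The code is computable in polynomial time, and $x$ is recovered from it by binary search.

Let $z$ contain $m$ and independent circuits $G_{b,j}:\BT^{b-j}\to\BT^b$ from Theorem \ref{thr:main}, for all $m<b\le B+1$ and $0\le j\le a\log m$. If the code of $x$ is in the range of $G_{b,j}$, then $x$ is described by self-delimiting codes for $b$ and $j$ followed by $b-j$ bits. So for a suitable polynomial $t$, such an $x$ has $\dd^t(x|P_m,z)\ge j-O(\log B)$. The implied constant does not depend on $a$.

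Let $j=n-\lceil3\log B\rceil-5$. If $j<0$, the theorem follows by describing $x$ with its code. Otherwise let $N=\lceil2^n/B\rceil$. At least $N$ members of the sample have codes of the same length. For each $b$, consider the method that outputs $N$ codes of length $b$ from the sample if there are that many, and a fixed set of $N$ strings otherwise. At length $b$ we have $2^\Delta\le32B$, so $N2^{-j-\Delta}\ge B\ge m$. By Theorem \ref{thr:main}, this method misses the range of $G_{b,j}$ with probability at most $e^{-m/2}+\negl(m)$. Summing over $b$, with probability $1-\negl(m)$ some member of the sample has deficiency at least $n-O(\log B)$.
\end{proof}

The proofs of Theorems \ref{thr:main} and \ref{thr:meas} run the sampling method once, on a classical input, and use only its classical output. So they apply to quantum sampling methods when LWE is hard for quantum circuits.

\section{Range Avoidance}
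An \emph{\Avoid\ oracle} is any function that maps each circuit $G:\BT^{m-1}\to\BT^m$ to an $m$-bit string outside its range. A reduction must work for every such oracle. Theorems \ref{thr:red} and \ref{thr:guess} together give Theorem D.

\begin{thr}\label{thr:red}
For each of QR, DDH and LWE there is a probabilistic polynomial time algorithm that makes one query to an \Avoid\ oracle and distinguishes the two distributions with advantage $\lambda^{-O(1)}$, for all large $\lambda$.
\end{thr}
\begin{proof}
Use the corresponding construction of Section \ref{sec:sel}. Its density property is unconditional. Choose $\kappa=O(\log\lambda)$ with $\kappa\ge\lceil\log(\kappa L)\rceil+4$, and let $m=\kappa L$. Consider the following experiment. Generate $\kappa$ independent blocks, and let $\Phi$ be the product of their circuits. Apply Lemma \ref{lmm:cover} with $j=\kappa$, and add dummy inputs to obtain $G:\BT^{m-1}\to\BT^m$. Query the oracle on $G$, and accept if the answer lies in $S_1\times\dots\times S_\kappa$.

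By Equation \ref{eq:heavy}, this product lies in the range of $G$, except with negligible probability. So the experiment accepts with negligible probability. If reference blocks are used instead, then the $\kappa$ hidden pairs are independent of each other, of the keys and of the answer. By the count in Lemma \ref{lmm:one}, the experiment then accepts with probability at least $\theta^\kappa=\lambda^{-O(1)}$.

The two experiments differ in $\kappa(\lambda-1)$ public keys whose secret keys are never used. The hiding proofs of Section \ref{sec:sel} connect them, up to negligible statistical error, by an explicit chain of polynomially many experiments. In each step, one sample from one distribution of the assumption is replaced by a sample from the other. The algorithm picks a step uniformly, uses its challenge as that sample, and runs the experiment. It complements the result if the step goes from the second distribution to the first. The differences telescope, so the advantage is at least $\theta^\kappa-\negl(\lambda)$ divided by the number of steps.
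\end{proof}

\begin{cor}
The following problem is in $\mathrm{BPP}^{\Avoid}$. Given a prime $p=2q+1$ with $q$ prime, a generator $g$ of the squares modulo $p$, and $g^s,g^r,g^u$, decide whether $u\equiv sr\pmod q$.
\end{cor}
\begin{proof}
The proof of Theorem \ref{thr:red} works for every fixed $p$ and $g$ of large enough length. The random self-reduction of \cite{NR04} maps a triple with $u\equiv sr$ to a uniform triple of that kind, and maps any other triple to a uniform triple of squares. Estimate the acceptance probability of the distinguisher on randomizations of the input. Compare it with the acceptance probability on freshly generated triples with $u\equiv sr$.
\end{proof}

\subsection{Optimality of Random Guessing}
Under QR, one exact block already limits the success probability for \Avoid\ to $1/2+O(m^{-1/2})$. To reach every inverse polynomial, we hide a longer parity check and replace the count of equal pairs by a sum of squares.

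\begin{thr}\label{thr:guess}
Assume QR. For every $c\in\N$ there is a polynomial time samplable distribution of injective circuits $G:\BT^{m-1}\to\BT^m$ such that every efficient algorithm $A$ with $m$-bit output has, for large $m$,
$$\Pr(A(G)\notin\Rng(G))<1/2+m^{-c}.$$
\end{thr}
\begin{proof}
Use the keys of Proposition \ref{prp:qr}, with hidden vectors. Take the largest $\lambda$ with $L=5\lambda(\lambda+1)\le m$. The circuit copies $m-L$ input bits to its output, and we ignore these bits. For vectors $\alpha_0,\dots,\alpha_\lambda\in\F_2^\lambda$, generate independent keys and form the circuit $E$ as for a block. For $T\subseteq\{0,\dots,\lambda\}$ and the output $y$ of $A$, write
$$\alpha_T=\sum_{l\in T}\alpha_l,\qquad\chi_T=\prod_{l\in T}(-1)^{\Dec_l(y_l)}.$$
Suppose the vectors span $\F_2^\lambda$ and $\alpha_T=0$ for a nonempty $T$. This is then their only linear dependency. Hence $E$ is injective, and $y$ is in its range exactly when $\chi_T=1$.

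Let $b=2c+1$, $r=2b$ and $s=\lceil b\log\lambda\rceil$. Fix a subspace $V\subseteq\F_2^\lambda$ of dimension $s$. To sample $G$, choose uniform distinct $r$-element sets $T_1,T_2\subseteq\{0,\dots,\lambda\}$, and let $T=T_1\triangle T_2$. Choose $(\alpha_l)_{l\in T}$ uniformly in $V$, subject to having sum zero and rank $|T|-1$. Choose the other $\lambda+1-|T|$ vectors to complete a spanning set, and output $E$. Let $f(T)$ be the expectation of $\chi_T$ given $T$. Then
$$\Pr(A(G)\notin\Rng(G))=(1-\E f(T))/2.$$

In the reference experiment, all the $\alpha_l$ are independent and uniform in $V$. Write $\E_*$ for expectation in this experiment, and let
$$g(T)=2^s\,\E_*\big(\chi_T\,[\alpha_T=0]\big).$$
Then $g(\emptyset)=2^s$. For nonempty $T$, the value $g(T)$ is the expectation of $\chi_T$ given $\alpha_T=0$. Under this condition, the vectors indexed by $T$ have rank $|T|-1$, except with probability at most $2^{2r-s}$. The remaining vectors are hidden, and their secret keys are not needed to compute $\chi_T$. Therefore
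\begin{equation}\label{eq:fg}
|f(T)-g(T)|\le2^{2r-s+1}+\negl(\lambda)=O(\lambda^{-b}).
\end{equation}

Now let $T_1,T_2$ be independent uniform $r$-element sets, possibly equal. We have $\chi_{T_1\triangle T_2}=\chi_{T_1}\chi_{T_2}$, and $\alpha_{T_1\triangle T_2}=0$ exactly when $\alpha_{T_1}=\alpha_{T_2}$. Thus
$$\E_{T_1,T_2}\,g(T_1\triangle T_2)=2^s\,\E_*\sum_{v\in V}\Big(\E_{T_1}\,\chi_{T_1}[\alpha_{T_1}=v]\Big)^2\ge0.$$
The terms with $T_1=T_2$ contribute $2^s/\binom{\lambda+1}r=O(\lambda^{-b})$. So the average of $g(T_1\triangle T_2)$ over distinct $T_1,T_2$ is at least $-O(\lambda^{-b})$. By Equation \ref{eq:fg}, $\E f(T)\ge-O(\lambda^{-b})$. Since $m=\Theta(\lambda^2)$, we have $\lambda^{-b}=o(m^{-c})$, which proves the theorem.
\end{proof}

\subsection{Length Doubling Circuits}
A \emph{doubling oracle} returns a string outside the range of any circuit $\BT^j\to\BT^{2j}$, $j\ge1$. Korten \cite{Kor21} showed that \Avoid\ can be solved in polynomial time with a doubling oracle and an NP oracle. On its own, a doubling oracle can be simulated by guessing, as observed in \cite{ILW23}. To answer $Q$ queries with total error $\delta$, list the range when $2^j\le Q/\delta$, and otherwise return a uniform string. Repeated queries get the same answer. Except with probability $\delta$, the simulation agrees with a randomly chosen doubling oracle. Taking $\delta=1/10$ and applying Theorem \ref{thr:guess} shows that the NP oracle cannot be removed.

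\begin{cor}
Assume QR. No probabilistic polynomial time algorithm solves \Avoid\ with probability $2/3$ relative to every doubling oracle.
\end{cor}

There is a matching result in bounded arithmetic. Let $T_{\mathrm{PV}}$ be the set of true universal sentences in the language of polynomial time functions; it extends Cook's theory PV. Let $W_{+1}$ say that no circuit maps $\BT^{m-1}$ onto $\BT^m$. Let $W_{\times2}$ say that no circuit maps $\BT^j$ onto $\BT^{2j}$, for $j\ge1$. These are two forms of the dual weak pigeonhole principle. Je\v r\'abek \cite{Jer07} separated such forms relative to an oracle. Unprovability of the principle in PV is shown in \cite{ILW23,RWZ26} under assumptions that include hardness against Arthur--Merlin protocols. Like those papers, we use the witnessing theorem of \cite{KPT91}. It states that if a universal theory proves $\forall G\,\exists y\,\forall x\,\varphi(G,y,x)$, with $\varphi$ quantifier free, then for some terms $t_1,\dots,t_d$ it proves
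$$\bigvee_{i=1}^d\varphi(G,t_i(G,x_1,\dots,x_{i-1}),x_i).$$

\begin{thr}
Assume QR. Then $T_{\mathrm{PV}}+W_{\times2}$ does not prove $W_{+1}$.
\end{thr}
\begin{proof}
Suppose it does. Add a Skolem function $h$ for $W_{\times2}$. The resulting theory is universal, and it holds in the standard model whenever $h$ is a doubling oracle. By the witnessing theorem, there are terms $t_1,\dots,t_d$, built from $h$ and polynomial time functions, with the following property. For every doubling oracle $h$, every $G:\BT^{m-1}\to\BT^m$ and all $x_1,\dots,x_d\in\BT^{m-1}$, some $y_i=t_i(G,x_1,\dots,x_{i-1})$ differs from $G(x_i)$. We may assume that each $y_i$ has length $m$ and that $d=2^{\kappa-1}$ for a constant $\kappa$.

For $i=1,\dots,d$, let $\Phi_i$ be the product of the circuits of $\kappa$ exact blocks, with all $d\kappa$ blocks independent. Let $m=\kappa L$ and $G(i,\xi)=\Phi_i(\xi)$. This circuit has $(\kappa-1)+\kappa(L-1)=m-1$ inputs. Run the following process. In round $i$, compute $y_i$ and check, one block of $\Phi_i$ at a time, that each piece of $y_i$ lies in the set of its block. Stop if a check fails. Otherwise use the secrets of these blocks to compute $x_i=(i,\Phi_i^{-1}(y_i))$. The constantly many calls to $h$ are simulated as above, with $\delta=3^{-d\kappa}/2$.

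The secrets of a block are not used before its check. So an efficient algorithm, given the public keys of that block, can generate the other blocks and run the process up to that check. Let it output the piece to be checked, or $\perp$ if the process has stopped. By Lemma \ref{lmm:one} and induction, all checks pass with probability at least $\theta^{d\kappa}-\negl(\lambda)>3^{-d\kappa}$. So in some run all checks pass and all answers for $h$ are correct. Extend these answers to a doubling oracle. Then $G(x_i)=y_i$ for every $i$, which is a contradiction.
\end{proof}

\section{Discussion}
In the unbounded theory, a large sample without outliers has high mutual information with the halting sequence \cite{Eps21}. The Independence Postulate \cite{Lev84} is then the reason such samples are not observed. In polynomial time a hardness assumption plays this role, since a method that produces such samples can be used to decide quadratic residuosity. The outliers of Theorem A can also be exhibited. Whoever holds the secret keys can find the caught members of a sample and compute their short programs, and anyone can check these programs by running them.

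Three questions remain open. Our circuits grow polynomially with the bound on the sample size, and we do not know whether one polynomial $t$ can serve for all $a$ under these assumptions. Our string $z$ is generated with private coins, and we do not know whether a uniform string would do. Finally, we do not know whether the logarithmic loss under DDH and LWE can be removed for the uniform measure. An exact selector from either assumption would remove it.

\end{document}
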